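# One-Step Optimality of Gradient-based MAML in LQR

Claude

*Autonomous unpublished manuscript*

## I. Abstract

This paper asks whether the single adaptation step of Model-agnostic Meta-learning (MAML) can solve every task in a family of linear quadratic regulator (LQR) problems with common dynamics. When the gain is stored as one matrix, in general it cannot. We show that it can when the same gain is stored as a product of $L$ matrices.

Any $N$ tasks are solved exactly with $L$ linear in $N$, and the MAML objective is gradient dominated near the solution. If the input cost is shared, one initialization adapts to within $\epsilon$ of optimal for every state cost in a given compact set. This takes $L=O(\log(1/\epsilon))$ with a tuned inner step-size and $L=O(\log^2(1/\epsilon))$ with a fixed small one. The orders $N$ and $\log(1/\epsilon)$ are optimal, and the assumption of a shared input cost cannot be dropped.

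## II. Introduction

MAML [1] looks for a parameter from which one gradient step does well on a new task. Musavi and Dullerud [2] studied it for LQR tasks that share their dynamics and differ in their costs. They proved stability and convergence to a stationary point. We ask how good the adapted controllers can be in their setting. Can one step land on the Riccati solution of every task?

Existing guarantees depend on how similar the tasks are. Molybog and Lavaei [3] studied the landscape for single and nearby tasks. Toso et al. [4] proved linear convergence up to a bias, under a bound on task heterogeneity. Heterogeneity terms also appear in later bounds for a common controller [5], [6]. Gains written as matrix products have been analyzed for single-task LQR [7].

Outside control, depth is known to help adaptation. Finn and Levine [8] proved that one step on a deep ReLU network can approximate any learning rule, provided the gradient reveals the label. They choose positive definite weights in the first-order term of a product of linear layers. They discard the higher-order terms and obtain the nonlinearity from universal approximators. For linear models, Arnold et al. [9] showed that a second layer gives one-step adaptation in scalar regression, and Saunshi et al. [10] proved that it can reduce sample complexity.

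Here the policy stays linear, and the higher-order terms carry out the computation. The starting point is specific to the setting of [2]: with common dynamics and input cost, one policy gradient determines the optimal gain. We show that a gradient step on a matrix product can evaluate this map, and we determine the depth needed. This removes the heterogeneity bias, however far apart the costs are. The results concern the value of the MAML objective and its local convergence. We make no claim about convergence from an arbitrary initialization.

## III. Preliminaries and Problem Statement

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_a$ for a standard basis vector. A function $f$ is *algebraic* if it is real analytic and $\mathcal P(t,f(t))=0$ for some nonzero polynomial $\mathcal P$. An analytic function with semialgebraic graph is algebraic [11, Ch. 8].

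Constants in $O(\cdot)$ may depend on the plant, the task set and a fixed initial gain. They do not depend on the accuracy, the depth or the step-size.

### B. Standard LQR Problem

Let $x_{t+1}=Ax_t+Bu_t$ be stabilizable, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\Sigma_0=\mathbb E[x_0x_0^T]\succ0$. Let $\mathcal S$ be the open set of stabilizing gains. For $Q,R\succ0$, the policy $u_t=-Wx_t$ has cost
$$C(W)=\mathbb E\sum_{t\ge0}\big(x_t^TQx_t+u_t^TRu_t\big),$$
which is infinite outside $\mathcal S$. For $W\in\mathcal S$, put $A_W=A-BW$ and define
$$P_W=Q+W^TRW+A_W^TP_WA_W,\qquad \Sigma_W=\Sigma_0+A_W\Sigma_WA_W^T .$$
Let $W^*$ be the optimal gain and $C^*=C(W^*)$. We use the following facts [12].

- **Cost and gradient:** $C(W)=\operatorname{tr}(P_W\Sigma_0)$ and
$$\nabla C(W)=2\big(RW-B^TP_WA_W\big)\Sigma_W. \tag{1}$$
- **Quadratic growth:**
$$C(W)-C^*\ge\sigma_{\min}(\Sigma_0)\,\sigma_{\min}(R)\,\|W-W^*\|_F^2. \tag{2}$$
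- **Gradient dominance:** for some $\lambda>0$ and all $W\in\mathcal S$,
$$\|\nabla C(W)\|_F^2\ge\lambda\,(C(W)-C^*). \tag{3}$$

Thus $W^*$ is the only stabilizing zero of the rational map (1), and the Hessian there is positive definite. It follows that $W^*$ is an analytic and semialgebraic function of $(Q,R)$.

### C. MAML

For task losses $\mathcal L_i$ and an inner step-size $\eta>0$, MAML minimizes $\mathbb E_i\,\mathcal L_i(\mathbf W-\eta\nabla\mathcal L_i(\mathbf W))$ over the parameter $\mathbf W$. Gradient-based MAML [2, Algorithm 1] does so by gradient descent with an outer step-size $\beta$.

### D. Problem Statement

All tasks share $(A,B,\Sigma_0)$. Task $i$ has weights $(Q_i,R_i)$, cost $C_i$ and optimal gain $W_i^*$.

**Definition 1.** A *factorization of $W$ of depth $L$* is a tuple $\mathbf W=(W_1,\dots,W_L)$ with $W_L\cdots W_1=W$. Its *widths* are the inner dimensions of this product.

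Put $U_l=W_L\cdots W_{l+1}$ and $V_l=W_{l-1}\cdots W_1$, where empty products are identities. One gradient step on all factors turns $W\in\mathcal S$ into the adapted gain $\tilde W_i=\Psi(\nabla C_i(W))$, where
$$\Psi(G)=(W_L-\eta U_L^TGV_L^T)\cdots(W_1-\eta U_1^TGV_1^T). \tag{4}$$
The MAML objective and its trivial lower bound are
$$F(\mathbf W)=\mathbb E_i\,C_i(\tilde W_i),\qquad F^*=\mathbb E_i\,C_i^* .$$
Depth one gives the objective of [2]. As in that paper, $\mathbf W$ is *MAML-stabilizing* if $W$ and all $\tilde W_i$ lie in $\mathcal S$. The problem is to determine how close $F$ can come to $F^*$.

## IV. Adaptation Analysis of Gradient-based MAML for Multi-task LQR Problem

We first give the definitions and lemmas, and then the three theorems. The first lemma describes a large family of maps of the form (4).

**Definition 2.** A *schedule* of depth $L\ge2$ for $W$ consists of:

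- symmetric matrices $S_l\in\mathbb R^{n\times n}$ and $T_l\in\mathbb R^{m\times m}$, $1\le l\le L$, with $S_1=I$, $T_L=I$ and
$$\Gamma_l:=\begin{pmatrix}S_{l+1}&W^T\\ W&T_l\end{pmatrix}\succ0\qquad(1\le l<L);$$
- arbitrary matrices $X_{lj}\in\mathbb R^{n\times m}$, $1\le j\le l-2$.

**Lemma 1.** For every $\eta>0$ and every schedule, $W$ has a factorization of depth $L$, with widths at most $n+Lm$, such that
$$\Psi(G)=W-\eta\sum_{l=1}^LT_lZ_l\quad\text{for all }G. \tag{5}$$
Here $Z_0=0$ and
$$Z_l=GY_l,\qquad Y_l=S_l-\eta W^TZ_{l-1}+\sum_{j\le l-2}X_{lj}Z_j. \tag{6}$$
The factors depend smoothly on the $X_{lj}$.

The proof is in Appendix A. Each layer multiplies a combination of earlier results by $G$, much as matrix products simulate arithmetic formulas [13]. The obstacles here are the positivity constraints and the term $\eta W^TZ_{l-1}$, whose coefficient is prescribed.

Throughout, put $\alpha=1+2\|W\|^2$. By the Schur complement, $\Gamma_l\succ0$ whenever
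$$\|S_{l+1}-I\|\le\tfrac12,\qquad\|T_l-\alpha I\|\le\tfrac12 . \tag{7}$$

For infinite task families we use the following assumption.

**Assumption 1.** The matrix $R$ is fixed, and $Q$ ranges over a compact convex set $\mathcal Q$ of positive definite matrices. The gain $W\in\mathcal S$ is optimal for none of these tasks, and $A_W$ is invertible.

Such gains exist if $(A,B)$ is controllable or $A$ is invertible. In both cases $\det A_W$ is a nonzero polynomial in $W$, and the optimal gains form a compact subset of $\mathcal S$. We write $C_Q$ and $W^*(Q)$ for the cost and optimal gain of task $Q$.

**Lemma 2.** Under Assumption 1, the map $G(Q)=\nabla C_Q(W)$ is affine and does not vanish on $\mathcal Q$. Moreover $W^*(Q)=\phi(G(Q))$, where $\phi$ has algebraic entries on the relatively open convex set $\{G(Q):Q\succ0\}$.

*Proof.* The first sentence follows from (1) and (3). Suppose $G(Q)=G(Q')$, and let $X$ be the difference of the two matrices $P_W$. By (1) and the invertibility of $A_W$, we have $B^TX=0$. Hence, for every $W'\in\mathcal S$,
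$$X-A_{W'}^TXA_{W'}=X-A_W^TXA_W=Q-Q'.$$
So $C_Q-C_{Q'}$ is the constant $\operatorname{tr}(X\Sigma_0)$, and the two tasks have the same optimal gain.

Thus $\phi$ is well defined, and its graph is semialgebraic. Locally it is $W^*$ composed with an affine right inverse of $G(\cdot)$, so it is analytic. ∎

**Definition 3.** A *chain* of length $k\ge1$ is a sequence of polynomials in the entries of $G$,
$$p_0=1,\qquad p_j=g_j\sum_{i<j}\xi_{ji}p_i\quad(1\le j\le k),$$
where $\xi_{ji}\in\mathbb R$ and each $g_j$ is either $1$ or an entry of $G$. It *computes* $p_k$, and its *weight* is $\prod_j(2+\sum_i|\xi_{ji}|)$.

A general polynomial of degree $d$ in $G$ has order $d^{mn}$ terms. Algebraic functions need far fewer operations.

**Lemma 3.** Let $f$ be algebraic on a relatively open convex subset $\Omega$ of an affine subspace of $\mathbb R^{m\times n}$, and let $\mathcal K\subset\Omega$ be compact. There is $c_1>0$ such that, for every $d\ge1$, a chain of length $O(d)$ and weight $e^{O(d)}$ approximates $f$ on $\mathcal K$ within $O(e^{-c_1d})$.

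The next lemma runs chains inside a gradient step. Put $\Lambda=-\eta GW^T$ and
$$J_L(G)=(\alpha L+1)(I-\Lambda)^{-1}G-\alpha(I-\Lambda)^{-2}G .$$

**Lemma 4.** Given $W$ and $\gamma>0$, there is an integer $c_0$ with the following property. Suppose that:

- $\eta\le1$ and $\vartheta:=\eta\gamma\|W\|\le\frac12$;
- each entry of $\Phi(G)\in\mathbb R^{m\times n}$ is computed by a chain of length at most $k$ and weight at most $\omega$;
- $\tau\ge2$ is an integer with $\omega^{c_0}\vartheta^\tau\le1$.

Then some schedule of depth $L=c_0k\tau$ satisfies, for all $\|G\|\le\gamma$,
$$\big\|\Psi(G)-W+\eta J_L(G)+\eta\|G\|_F^4\,\Phi(G)\big\|\le\omega^{c_0}\vartheta^\tau .$$

Lemmas 3 and 4 are proved in Appendix B. We now state the main results. The first covers finite task sets, as in [2], with both $Q_i$ and $R_i$ varying.

**Theorem 1.** Consider $N$ tasks with positive probabilities. Let $W\in\mathcal S$ be such that the matrices $\nabla C_i(W)$ are distinct and nonzero. For every $\eta>0$, the gain $W$ has a factorization $\mathbf W^\circ$ of depth $L=2Nn+m+1$ with the following properties.

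1. $\tilde W_i=W_i^*$ for every $i$, so $F(\mathbf W^\circ)=F^*$.
2. For some $\lambda'>0$, the inequality $\|\nabla F\|_F^2\ge\lambda'(F-F^*)$ holds near $\mathbf W^\circ$.
3. For every sufficiently small $\beta$, gradient-based MAML started close enough to $\mathbf W^\circ$ remains MAML-stabilizing, and $F$ converges linearly to $F^*$.

The gradients are rational in $W$. The hypothesis therefore holds for almost every $W\in\mathcal S$, once tasks with identical gradient fields are merged. Such tasks have the same adapted and optimal gains.

**Theorem 2.** Under Assumption 1, there are $c,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and $\epsilon\in(0,\frac12]$, the gain $W$ has a MAML-stabilizing factorization of depth
$$L\le c\left(\log\frac1\epsilon+\frac{\log^2(1/\epsilon)}{\log(1/\eta)}\right),$$
with widths at most $n+Lm$, for which
$$C_Q\big(\Psi(\nabla C_Q(W))\big)-C_Q^*\le\epsilon\qquad\text{for every }Q\in\mathcal Q .$$

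Theorems 1 and 2 are proved in Appendix C. The factorization in Theorem 2 does not depend on a task distribution, so the guarantee applies to every new task in $\mathcal Q$. The last theorem gives the lower bounds.

**Theorem 3.** Let $A\ne0$ and $B\ne0$. In each statement, $c>0$ is independent of $N$, $L$, $\eta$, $W$ and the widths.

1. If $R$ is fixed and $Q$ is uniform on a compact set of positive definite matrices with nonempty interior, then every factorization of depth $L$ has $F-F^*\ge e^{-cL}$.
2. For every $N$, there are $N$ tasks with common $R$ for which $F=F^*$ requires $L\ge cN$.
3. Let $m=1$, let $A$ be invertible, and let $(Q,R)$ range over a closed ball of positive radius consisting of positive definite pairs. Then every factorization, of any depth, leaves some task with excess cost at least $c$.

The proof is in Appendix D. Take $\eta=\min\{\eta_0,\epsilon\}$ in Theorem 2 and compare with statement 1. The least depth that achieves $F-F^*\le\epsilon$ is then $\Theta(\log(1/\epsilon))$.

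For single-input plants, the obstruction in statement 3 can be removed by dividing each cost by its $R$. This leaves the optimal gains unchanged.

Some bound on $\eta$ is needed in Theorem 2. Let $m=n=1$ and $A,B\ne0$, and suppose the gradients fill an interval of length $\ell>0$. The leading term of (4) is $(-\eta G)^LW^{L-1}$. Chebyshev's bound for monic polynomials gives $\max|\Psi|\ge2(\eta\ell/4)^L|W|^{L-1}$ on that interval. If $\eta\ell|W|>4$, this rules out large depths, while Theorem 3 rules out bounded depths as $\epsilon\to0$.

## V. Numerical Example

Take $A=B=R=\Sigma_0=1$. The tasks $Q=\frac16,\frac12,\frac43$ have optimal gains $\frac13,\frac12,\frac23$. At depth one the adapted gain is affine in $Q$, so no choice of $(W,\eta)$ solves all three.

Now factor $W=\frac12$ as
$$W_3=\begin{pmatrix}1&0\end{pmatrix},\qquad W_2=\begin{pmatrix}1/2&b\\ b&d\end{pmatrix},\qquad W_1=\begin{pmatrix}1\\0\end{pmatrix}.$$
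Here $G=\frac{16}9(\frac12-Q)$. With $\eta=\frac{27}{320}$, the quantity $g=-\eta G$ takes the values $-\frac1{20},0,\frac18$, and
$$\Psi=\tfrac12+\big(\tfrac32+2b^2\big)g+\big(\tfrac98+b^2+b^2d\big)g^2+\tfrac14g^3 .$$
Choose $b\approx0.794$ and $d\approx-20.95$ so that this polynomial equals
$$\tfrac12+g\big(\tfrac{58}{21}-\tfrac{80}7g\big)+\tfrac14g\big(g+\tfrac1{20}\big)\big(g-\tfrac18\big).$$
The adapted gains are then exactly $\frac13,\frac12,\frac23$.

For the ten tasks on the two-state plant simulated in [2], Theorem 1 gives exact adaptation at depth 42, for any inner step-size.

## VI. Conclusion and Future Work

For LQR tasks with common dynamics and input cost, the error left by one MAML step comes from the way the gain is stored. Factoring the gain reduces it to $\epsilon$ at the optimal depth $\Theta(\log(1/\epsilon))$.

Three questions remain. At a fixed step-size, our bounds leave a gap between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$. We have not bounded the constant in Theorem 2 in terms of $n$. Finally, the constructions use exact gradients and may be badly conditioned, so a model-free version needs further work.

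## Appendix A

*Proof of Lemma 1.* For free variables $x\in\mathbb R^n$ and $z_1,\dots,z_L\in\mathbb R^m$, with $z_0=0$, define
$$y_l=S_lx-\eta W^Tz_{l-1}+\sum_{j\le l-2}X_{lj}z_j,\qquad o_l=Wx-\eta\sum_{j\le l}T_jz_j .$$
Define linear maps $h_0(x)=x$, $h_L(x,z_1,\dots,z_L)=o_L$ and, for $1\le l<L$,
$$h_l(x,z_1,\dots,z_l)=\left(\Gamma_l^{-1/2}\begin{pmatrix}y_{l+1}\\ o_l\end{pmatrix},\,z_1,\dots,z_{l-1}\right)\in\mathbb R^{n+lm}.$$
We have
$$\begin{pmatrix}y_{l+1}\\ o_l\end{pmatrix}=\Gamma_l\begin{pmatrix}x\\-\eta z_l\end{pmatrix}+\text{terms in }z_1,\dots,z_{l-1},$$
so $h_l$ is invertible for $l<L$. We may therefore define $W_l$ by
$$W_l\,h_{l-1}(x,z_1,\dots,z_{l-1})=h_l(x,z_1,\dots,z_{l-1},0).$$
These matrices depend smoothly on the $X_{lj}$, and their product is $W$.

By construction, $V_{l+1}x=h_l(x,0,\dots,0)$ and $U_lh_l=o_l$. For $1\le l<L$, this gives
$$V_{l+1}^T=\big((I\ \ 0)\Gamma_l^{1/2},\ 0\big),\qquad U_l=\big((0\ \ I)\Gamma_l^{1/2},\ 0\big).$$
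Consequently, for $1\le l\le L$,
$$V_l^Th_{l-1}=y_l,\qquad-\eta U_l^Tz=h_l(0,\dots,0,z).$$
The first identity at $l=1$ uses $S_1=I$, and the second at $l=L$ uses $T_L=I$. Therefore
$$(W_l-\eta U_l^TGV_l^T)\,h_{l-1}(x,z_1,\dots,z_{l-1})=h_l(x,z_1,\dots,z_{l-1},Gy_l).$$
Induction on $l$ yields $\Psi(G)x=h_L(x,Z_1x,\dots,Z_Lx)$, which is (5). ∎

## Appendix B

*Proof of Lemma 3.* We combine two classical tools: linear recurrences for algebraic power series (see [14]) and analytic continuation by a conformal map.

Assume $f\ne0$, and let $t$ be affine coordinates on $\Omega$. The field $\mathbb R(t)(f)$ has a finite basis $y=(f,f^2,\dots,f^r)^T$ over $\mathbb R(t)$. By implicit differentiation, it is closed under partial derivatives. So there are a nonzero polynomial $\Delta$ and polynomial matrices $H^{(i)}$ with $\Delta\,\partial_iy=H^{(i)}y$.

Move the origin to a point of $\Omega$ where $\Delta\ne0$, and normalize $\Delta(0)=1$. Then
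$$\Delta\sum_it_i\partial_iy=Hy,$$
where $H=\sum_it_iH^{(i)}$ has no constant term. Let subscripts denote homogeneous components, and let $j_0$ bound the degrees of $H$ and $\Delta$. Comparing terms of degree $k\ge1$ gives
$$y_k=\sum_{j=1}^{\min\{k,j_0\}}\Big(\frac1kH_j-\frac{k-j}k\Delta_j\Big)y_{k-j}.$$
Each step takes $O(1)$ chain operations with coefficients $O(1)$. Thus one chain of length $O(d)$ and weight $e^{O(d)}$ contains $f_0,\dots,f_d$.

The Taylor series need not converge on $\mathcal K$, so we resum it. The segments from $0$ to $\mathcal K$ form a compact subset of $\Omega$. Hence there is a bounded open rectangle around $[0,1]\subset\mathbb C$, symmetric about the real axis, on which $z\mapsto f(zt)$ is holomorphic and bounded uniformly in $t\in\mathcal K$.

Let $\psi$ map the unit disc conformally onto this rectangle, with $\psi(0)=0$ and $\psi'(0)>0$. It has real coefficients, and $\psi(w_0)=1$ for some $w_0\in(0,1)$.

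Take the Taylor polynomial of degree $d$ of $w\mapsto f(\psi(w)t)$ and evaluate it at $w_0$. By Cauchy's estimate, the result is within $O(w_0^d)$ of $f(t)$. It equals $\sum_{k\le d}\xi_kf_k(t)$, where $\xi_k$ is the Taylor polynomial of degree $d$ of $\psi^k$ evaluated at $w_0$. Since $|\xi_k|\le\sup|\psi|^k/(1-w_0)$, appending this sum keeps the weight at $e^{O(d)}$. ∎

*Proof of Lemma 4.*

**Step 1: a program with output $\|G\|_F^4\Phi$.** A *program* is a list of instructions
$$r_j=Gu_j,\qquad u_j=E_j+\sum_{i<j}M_{ji}r_i\qquad(1\le j\le s),$$
with output $\sum_jD_jr_j$. The coefficients are constant matrices, and $E_j,D_j$ are symmetric with norm at most $\frac12$.

Call a row vector *available* if it is a constant linear combination of rows of the $r_i$ computed so far. After rescaling, one instruction can do any of the following:

- make the rows of $GE$ available, for a given symmetric $E$;
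- make $G_{ab}v$ available, for an available $v$, by taking $u_j=e_bv$;
- add $DGe_bv$ to the output, for an available $v$ and a given symmetric $D$.

Direct expansion verifies the identities
$$G_{ab}^2\,e_\nu^T=G_{ab}\,e_a^TG(e_be_\nu^T+e_\nu e_b^T)-G_{a\nu}\,e_a^TGe_be_b^T,$$
$$G_{ab}^2\,e_\nu v=(e_ae_\nu^T+e_\nu e_a^T)Ge_b(G_{ab}v)-e_ae_a^TGe_b(G_{\nu b}v).$$
Summing the first over $a,b$ makes each $\|G\|_F^2e_\nu^T$ available in $O(1)$ instructions. Running the chains with these rows in place of $p_0$ makes the rows of $\|G\|_F^2\Phi$ available. Summing the second identity over $a,b$ then produces the output $\|G\|_F^4\Phi$. A chain of weight at most $\omega$ has length at most $\log_2\omega$, so $s=O(\min\{k,\log\omega\})$.

Now let $\|G\|\le\gamma$, and run the program with errors, so that $\hat r_j=G\hat u_j+\zeta_j$. Each chain operation multiplies the running bounds on the rows and on their errors by at most $(1+\gamma)(2+\sum_i|\xi_{ji}|)$. Hence there is $\kappa=\omega^{O(1)}$, with $\kappa\ge1$, such that
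$$\|u_j\|\le\kappa,\qquad\|\hat u_j-u_j\|\le\kappa\max_{i<j}\|\zeta_i\|. \tag{8}$$

**Step 2: the schedule.** Put $v_l=S_l-I+\sum_jX_{lj}Z_j$. Then (6) reads
$$Z_l=\Lambda Z_{l-1}+G+Gv_l,\qquad\|\Lambda\|\le\vartheta. \tag{9}$$
We execute each instruction twice, with opposite signs, and wait $\tau$ layers between executions. Define
$$\hat r_j=\tfrac12\big(Z_{(2j-1)\tau}-Z_{2j\tau}\big),\qquad\hat u_j=E_j+\sum_{i<j}M_{ji}\hat r_i .$$
Choose the layers as follows.

- At $l=(2j-1)\tau$, take $v_l=\hat u_j$ and $T_l=\alpha I+D_j/2$.
- At $l=2j\tau$, take $v_l=-\hat u_j$ and $T_l=\alpha I-D_j/2$.
- Elsewhere take $v_l=0$ and $T_l=\alpha I$, except that $T_L=I$.

Choose $c_0$ large enough that $L>2s\tau$. Condition (7) holds. Since $\tau\ge2$, each $v_l$ uses only $Z_j$ with $j\le l-2$. So this is a schedule.

**Step 3: the error.** Let $\bar Z=(I-\Lambda)^{-1}G$, so that $\|\bar Z\|\le2\gamma$. By (9),
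$$Z_l=\bar Z-\Lambda^l\bar Z+\sum_{j\le l}\Lambda^{l-j}Gv_j .$$
Put $\delta=8\gamma\kappa\vartheta^\tau$, which is at most $1$ if $c_0$ is large. If $l$ is a positive multiple of $\tau$ and all earlier $v_j$ have norm at most $2\kappa$, then
$$\|Z_l-\bar Z-Gv_l\|\le2\gamma\vartheta^\tau+4\gamma\kappa\vartheta^\tau\le\delta .$$
Induction on $j$, using (8), now gives $\|\hat u_j\|\le2\kappa$ and $\|\hat r_j-G\hat u_j\|\le\delta$. Consequently
$$\|\hat r_j-r_j\|\le(1+\gamma\kappa)\delta,\qquad\|Z_L-\bar Z\|\le\delta .$$

The $v_l$ sum to zero, so summing (9) gives $\sum_lZ_l=L\bar Z-(I-\Lambda)^{-1}\Lambda Z_L$. Hence
$$\begin{aligned}\sum_lT_lZ_l&=\alpha L\bar Z+\big(I-\alpha(I-\Lambda)^{-1}\big)Z_L+\sum_jD_j\hat r_j\\&=J_L(G)+\|G\|_F^4\Phi(G)+O(s\kappa\delta).\end{aligned}$$
Since $s\kappa\delta\le\omega^{O(1)}\vartheta^\tau$ and $\eta\le1$, the result follows from (5). ∎

## Appendix C

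*Proof of Theorem 1.* Put $G_i=\nabla C_i(W)$. Let $\mathcal H$ be the $Nn$-dimensional space of functions from the task set to $\mathbb R^{1\times n}$. Evaluating at $G=G_i$ makes each row of $Z_j$ an element of $\mathcal H$. Let $\mathcal V_l$ be the span of the rows of $Z_1,\dots,Z_l$. Then $\sum_{j\le l}X_{l+2,j}Z_j$ can be any $n\times n$ matrix function with rows in $\mathcal V_l$.

We build the schedule two layers at a time, starting at $l=0$ and keeping $T_l=\alpha I$. In layer $l+1$, take $S_{l+1}=I$ and $X_{l+1,j}=0$. We claim that if $\mathcal V_l\ne\mathcal H$, then some choice of layer $l+2$ satisfying (7) enlarges the span.

Suppose not. Subtracting the results of two choices shows that $\mathcal V_l$ contains the rows of $GE$ for every symmetric $E$. It also shows that $\mathcal V_l$ is closed under multiplication by each $G_{ab}$. The $G_i$ are distinct, so the indicator function of each task is a polynomial in $G$. Since $G_i\ne0$, the rows of the matrices $G_iE$ span $\mathbb R^{1\times n}$. Hence $\mathcal V_l=\mathcal H$, a contradiction.

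We therefore reach $\mathcal V_{2Nn}=\mathcal H$. Choose layer $2Nn+1$ like the other odd layers. In each of the last $m$ layers, $Y_l$ can now be any function of the task, using only the $X_{lj}$ with $j\le2Nn$.

Let $g_i$ be a nonzero column of $G_i$. Choose symmetric $T_{L-m+1},\dots,T_{L-1}$ near $\alpha I$ so that
$$\det(T_{L-m+1}g_i,\dots,T_{L-1}g_i,\,g_i)\ne0\quad\text{for all }i.$$
This is possible because each determinant is a nonzero polynomial in these matrices. For each $i$, the map $(Y_l)\mapsto\sum_{l>L-m}T_lG_iY_l$ is then onto $\mathbb R^{m\times n}$.

By (5), any tuple $(\tilde W_1,\dots,\tilde W_N)$ can be attained. Using linear right inverses, we can make the $X_{lj}$ depend affinely on that tuple. Taking $\tilde W_i=W_i^*$ proves statement 1.

By Lemma 1, the map $\mathbf W\mapsto(\tilde W_i)_i$ has a smooth right inverse through $\mathbf W^\circ$. Its derivative is therefore uniformly surjective on a small closed ball around $\mathbf W^\circ$. We take this ball to consist of MAML-stabilizing points. The chain rule and (3) give statement 2.

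Let $\ell$ be a Lipschitz constant of $\nabla F$ on the ball, and let $\beta\le1/\ell$. Since $\nabla F(\mathbf W^\circ)=0$, a step from the ball of half the radius stays in the full ball. For such a step, the gap $\Delta_j=F(\mathbf W^{(j)})-F^*$ satisfies
$$\Delta_j-\Delta_{j+1}\ge\tfrac\beta2\|\nabla F(\mathbf W^{(j)})\|_F^2\ge\tfrac{\beta\lambda'}2\Delta_j .$$
So $\Delta_j$ decays geometrically, and step $j$ has length at most $\sqrt{2\beta\Delta_j}$. For fixed $\beta$, the sum of these lengths tends to zero with $\Delta_0$. Iterates started close enough thus never leave the half ball, which proves statement 3. ∎

*Proof of Theorem 2.* The set $\mathcal K=G(\mathcal Q)$ is compact and convex and does not contain $0$. By Lemma 2, both $\phi$ and $\|G\|_F^{-4}$ are algebraic on a convex relative neighborhood of $\mathcal K$. Let $\gamma=\max_{\mathcal K}\|G\|$. Choose $\eta_0\le\frac14$ so that $\vartheta\le\sqrt\eta$ for all $\eta\le\eta_0$.

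Lemma 3 gives approximations $\hat\phi$ of $\phi$ and $\chi$ of $\|G\|_F^{-4}$, with error $O(e^{-c_1d})$. We may assume $c_1\le\log2$. Let $\hat J_L$ be $J_L$ with $(I-\Lambda)^{-1}$ replaced by $\sum_{j<d}\Lambda^j$, which changes it by $O(L2^{-d})$. Set
$$\Phi=-\eta^{-1}\chi\cdot\big(\hat\phi-W+\eta\hat J_L\big).$$

Two chains can be multiplied by running the second with the result of the first in place of $p_0$. So the entries of $\Phi$ have chains of length $k=O(d)$, independent of $L$ and $\eta$, and of weight $\omega\le(e^dL/\eta)^{O(1)}$.

For a constant $b\ge2$, take
$$\tau=\Big\lceil b\Big(1+\frac d{\log(1/\eta)}\Big)\Big\rceil,\qquad L=c_0k\tau .$$
Then $L=O(bd^2)$, $\omega\le(be^d/\eta)^{O(1)}$ and $\vartheta^\tau\le(\eta e^{-d})^{b/2}$. Fix $b$ so large that $\omega^{c_0}\vartheta^\tau\le e^{-d}$ for all $d\ge1$ and $\eta\le\eta_0$.

Lemmas 1 and 4 give a factorization such that, on $\mathcal K$,
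$$\begin{aligned}\Psi&=W-\eta J_L+\|G\|_F^4\,\chi\cdot(\hat\phi-W+\eta\hat J_L)+O(e^{-d})\\&=\phi+O(d^2e^{-c_1d}).\end{aligned}$$
The optimal gains form a compact subset of $\mathcal S$, near which the costs are uniformly Lipschitz. Taking $d$ to be a large constant multiple of $\log(1/\epsilon)$ makes every adapted gain stabilizing and $\epsilon$-optimal. The bound on $L=O(d\tau)$ follows. ∎

## Appendix D

*Proof of Theorem 3.*

**Step 1: the optimal gain is not polynomial.** Fix $R$, and suppose $W^*(Q)$ equals a constant $W'$ on an open set. By (1), $RW'=B^TP_{W'}A_{W'}$, where $P_{W'}$ ranges over an open set of symmetric matrices. Since $B\ne0$, this forces $A_{W'}=0$. Then $W'=0$ and $A=0$, a contradiction.

Positive definite matrices span the symmetric matrices. So there are an interior task $Q_0$, a direction $Q_1\succ0$ and an entry $f(t)$ of $W^*(Q_0+tQ_1)$ with $f'(0)\ne0$.

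This function is bounded on $[0,\infty)$. Indeed, the optimal cost is $O(1+t)$ and is at least $\sigma_{\min}(Q_0+tQ_1)\operatorname{tr}\Sigma_{W^*}$. Hence $\Sigma_{W^*}$, $A_{W^*}$ and $BW^*$ are bounded. By (1), the columns of $W^*$ lie in the range of $R^{-1}B^T$, on which $B$ is injective.

Thus $f$ is algebraic but not a polynomial. Choose an irreducible $\mathcal P\in\mathbb C[t,y]$ with $\mathcal P(t,f(t))=0$.

**Step 2: a uniform gap.** We claim that there are a compact set $\mathcal C\subset\mathbb C$ and $\delta_0>0$ such that
$$\max_{t\in\mathcal C}|\mathcal P(t,q(t))|\ge\delta_0\quad\text{for every polynomial }q. \tag{10}$$

If $\mathcal P=b(t)y-a(t)$, then $b$ is nonconstant and coprime to $a$. We take $\mathcal C$ to be one zero of $b$.

Otherwise $\mathcal P$ has degree at least two in $y$. By irreducibility, monodromy acts transitively on its roots. For each root at a regular base point, choose a loop of regular points that moves it, and let $\mathcal C$ be the union of these loops.

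On $\mathcal C$, the roots are uniformly separated and the leading coefficient is bounded away from zero. If $|\mathcal P(t,q(t))|$ were small enough there, then $q(t)$ would stay close to one continuously varying root. That root would return to itself along every loop, a contradiction. This proves (10).

**Step 3: statements 1 and 2.** By (1) and (4), the adapted gain is a polynomial of degree at most $L$ in $Q$. Let $q(t)$ be its entry corresponding to $f(t)$. Then $\mathcal P(t,q(t))$ has degree $O(L)$ and is nonzero by (10). Solving $N$ distinct tasks on the ray gives it $N$ zeros. This proves statement 2.

For statement 1, fix a closed cube of tasks containing the segment $0\le t\le t_0$, for some $t_0>0$. Suppose $|q-f|\le\delta\le1$ on this segment. Then $|\mathcal P(t,q(t))|=O(\delta)$ there.

By Bernstein's growth inequality, a polynomial of degree $k$ bounded by $1$ on a fixed interval is at most $e^{O(k)}$ on $\mathcal C$. With (10), this gives $\delta\ge e^{-O(L)}$. So the error in this entry is at least $e^{-O(L)}$ at some point of the cube.

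We may assume $F-F^*\le1$. By (2), the adapted gain then has $L^2$ norm $O(1)$ on the cube. Expanding it in Legendre polynomials bounds its Lipschitz constant by $e^{O(L)}$. The error is therefore at least $e^{-O(L)}$ on a set of volume at least $e^{-O(L)}$. Integrating (2) proves statement 1.

**Step 4: statement 3.** Write $\theta=(Q,R)$. The gradient at $W$ is a linear function of $\theta$ with values in $\mathbb R^{1\times n}$. So the adapted gain is constant along some subspace of codimension $n$.

Suppose the worst excess cost tends to zero along a sequence of factorizations. By compactness of the Grassmannian, a subsequence of the associated subspaces converges to a subspace $\mathcal N$ of codimension $n$. By (2), $W^*(\theta)$ is constant along $\mathcal N$ in the interior of the ball. Hence $\mathcal N\subseteq\ker DW^*(\theta)$ there.

By (1), $A=(I+BR^{-1}B^TP_{W^*})A_{W^*}$, so $A_{W^*}$ is invertible. Varying $Q$ changes the gradient at $W^*$ by $-2B^TXA_{W^*}\Sigma_{W^*}$, where $X$ is an arbitrary symmetric matrix. These changes fill $\mathbb R^{1\times n}$. By the implicit function theorem, $DW^*(\theta)$ is onto, so its kernel equals $\mathcal N$.

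Scaling a cost does not change its optimal gain, so $\theta\in\ker DW^*(\theta)=\mathcal N$. The proper subspace $\mathcal N$ thus contains an open ball, a contradiction. ∎
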